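# Learning the Optimal Direction to Trust under Multiclass Noisy Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based noise detectors score an example by its squared projection onto a class direction. Zou and Xia showed that, for two isotropic Gaussian classes, their discriminative eigenvector separates clean from mislabeled scores better than the leading eigenvector does. We show that their direction is suboptimal with two classes and can be the worst possible with three. We then construct *purified eigenvectors*, which attain the largest possible score difference using only the first two moments of the observed classes. The number of classes is arbitrary, the representations need not be Gaussian, and both the noise matrix and the common covariance are unknown. With three or more classes, we require affinely independent means. For fixed conditioning and noise parameters, $n$ sub-Gaussian examples per class in dimension $d$ give a shortfall of $O(d/n)$, uniformly in the number of classes $K$. This rate cannot be improved even with clean labels, whereas ignoring the labels costs a factor of order $K$ in sample size.

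## 1 Introduction

Training sets often contain wrong labels, and a common remedy is to discard examples whose representations do not fit their labels. FINE [2] measures this fit along the leading eigenvector of each observed class. REFINE, due to Zou and Xia [1], uses a *discriminative eigenvector* (DE), which contrasts the class with a weighted background.

The main theorem of [1] compares these directions through the difference between the mean scores of clean and mislabeled examples. It shows that DE does at least as well as FINE for two isotropic Gaussian classes. The applications, however, have up to 101 classes. This leads to our question: *can the best direction be learned from noisy labels when there are many classes?* An answer must *1) identify that direction without knowing the noise matrix or the covariance; and 2) estimate it without errors accumulating across classes.*

We do both in two steps. First, we compute a weighted third moment of the class means in two ways from the observed second moments. The discrepancy between the two results reveals the covariance. Second, a semidefinite program extracts the majority component of each observed class.

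**Contributions.**

- We show that the guarantee for DE fails with three classes, even for orthonormal means and infinite data (Proposition 1).
- We replace the comparison with FINE by optimality among all directions. The error bound depends on neither the dimension nor the number of classes (Theorem 1).
- We determine the minimax rate and prove a factor-$K$ separation from label-free estimation (Theorem 2). In the Gaussian model, we also approach the best tradeoff between retained clean and mislabeled examples (Theorem 3).

## 2 Related Work

### 2.1 Learning with Noisy Labels

Our starting point is [1, Theorem 2]. With two classes, the optimal direction is contrastive PCA [3] with weight one. That case is elementary, and our contribution concerns $K\ge3$.

A known noise matrix can be inverted [4]. For an unknown one, Katz-Samuels, Blanchard and Scott [5] extrapolate the observed distributions until positivity fails. De Juan et al. [6] give finite-sample bounds with a bias term that is small when nearly pure regions exist. Zhang, Tian and Li [7] prove identifiability, asymptotic normality and Neyman–Pearson guarantees under exponential tilting, which includes Gaussians with a common covariance. Their limit theorem concerns a fixed model, and their EM algorithm is not guaranteed to find the global optimum. Chen, Hu and Lewbel [8] identify scalar regressions with a misclassified covariate.

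Thus identifiability in the Gaussian case is known. We add recovery by convex programs from two moments, with no density model or pure regions, at an optimal rate uniform in $K$.

### 2.2 Moment Methods for Mixtures

Lee, Gilad-Bachrach and Caruana [9] use several mixtures to find the span of the component means. Hsu and Kakade [10] learn spherical Gaussian mixtures from unlabeled third moments. Ray et al. [11] extract one component using side information, by whitening or by semidefinite cancellation. Their bounds involve the smallest nonzero eigenvalues of pooled moment matrices, which decay with $K$. Diakonikolas et al. [12] recover a majority Gaussian mean to accuracy $\alpha$ with arbitrary other means. They need known covariance and a sample size exponential in $1/\alpha^2$.

We borrow the use of positivity from [5, 11] and semidefinite denoising of moments from Wu and Yang [13]. Our objective is the inverse-moment-matrix outlier score of Lasserre and Pauwels [14].

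## 3 Preliminaries

### 3.1 Problem Formulation

Fix one representation space, fused or unimodal. An example has representation $z\in\mathbb R^d$, true label $y\in[K]$ and observed label $\tilde y\in[K]$. Let
$$P_{kj}=\mathbb P(y=j\mid\tilde y=k),\qquad \eta_k=1-P_{kk},$$
and let $P_k$ be the $k$th row of $P$. We write $\|\cdot\|$ for Euclidean and operator norms and $e_j$ for standard basis vectors.

**Assumption 1.** Given $y=j$, the representation has mean $v_j$, with $\|v_j\|\le1$, and a covariance $\Sigma$ that does not depend on $j$.

**Assumption 2.** Given $y$, the variables $z$ and $\tilde y$ are independent. For some $\gamma\in(0,1]$, every class has $P_{kk}\ge(1+\gamma)/2$.

**Assumption 3.** For some $0<\lambda\le1\le\Lambda$,
$$\lambda\|c\|\le\Big\|\sum_jc_jv_j\Big\|\le\Lambda\|c\|\qquad\text{whenever }\mathbf 1^\top c=0.$$

Assumption 1 weakens the isotropic Gaussian model of [1], and Assumption 2 is their clean-majority condition. Assumption 3 quantifies affine independence. For example, unit means with a common pairwise angle $\theta\in(0,\pi/2]$ satisfy it with $\lambda=\sqrt{1-\cos\theta}$ and $\Lambda=1$, for every $K$. The classes may overlap heavily.

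**Definition 1 (Alignment-Score Difference).** For $\eta_k>0$ and a unit vector $u$, let
$$\Delta_k(u)=\mathbb E[(u^\top z)^2\mid\tilde y=k,\,y=k]-\mathbb E[(u^\top z)^2\mid\tilde y=k,\,y\ne k].$$
Then $\Delta_k(u)=u^\top G_ku$, where
$$G_k=v_kv_k^\top-\sum_{j\ne k}\frac{P_{kj}}{\eta_k}v_jv_j^\top .$$
The optimal difference is $\Delta_k^*=\lambda_{\max}(G_k)$. For $K=2$, $\Delta_k$ is the quantity studied in [1].

### 3.2 FINE and DE: A Recap

Let $A_k=\mathbb E[zz^\top\mid\tilde y=k]$. The FINE direction $u_{k,\rm FINE}$ is the leading eigenvector of $A_k$. DE forms the convex combination $B_k=\sum_{j\ne k}\omega_{kj}A_j$, with $\omega_{kj}\propto u_{k,\rm FINE}^\top A_ju_{k,\rm FINE}$. It then maximizes $u^\top A_ku/u^\top(B_k+\epsilon_0I)u$.

Consider two Gaussian classes with covariance $\sigma^2I$ and unit means, and put $\theta=\arccos|v_1^\top v_2|$. For $\epsilon_0=0$, [1, Theorem 2] states that
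$$\Delta_{\rm DE}=\sin\theta\sqrt{1-\frac{\cos^2\theta}{(1+2\sigma^2)^2}}\ \ge\ \Delta_{\rm FINE}.\tag{1}$$

### 3.3 Limitations of DE in the Multiclass Formulation

**Proposition 1 (Suboptimality and Failure of DE).**

(a) In the setting of (1), $\Delta_k^*=\sin\theta$. This strictly exceeds $\Delta_{\rm DE}$ for $0<\theta<\pi/2$.

(b) Let $K=d=3$, $z\mid y=j\sim\mathcal N(e_j,I/20)$, and $P_k=0.6e_k+0.4e_{k+1}$, with indices modulo 3. For every $k$ and every $\epsilon_0\in[0,1/2]$,
$$\Delta_k(u_{k,\rm DE})=-1=\min_{\|u\|=1}\Delta_k(u),\qquad \Delta_k(u_{k,\rm FINE})=1.$$

> **Remark 1.** Part (b) is ordinary 40% asymmetric noise. The background weights favor the observed class into which the target has leaked, so DE suppresses the target itself.

## 4 Method

We now construct *purified eigenvectors* (PE). Number the coordinates of $\mathbb R^{d+1}$ from $0$, and put $x_j=(1,v_j)$ and $\bar\Sigma=\operatorname{diag}(0,\Sigma)$. The moment matrix of observed class $l$ is
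$$M_l=\mathbb E[(1,z)(1,z)^\top\mid\tilde y=l]=\bar\Sigma+H_l,\qquad H_l=\sum_jP_{lj}x_jx_j^\top .$$
The input consists of the bounds $\gamma,\lambda,\Lambda,\varepsilon$ and symmetric estimates
$$\hat M_l=\begin{pmatrix}1&\hat m_l^\top\\ \hat m_l&\hat A_l\end{pmatrix},\qquad \max_l\|\hat M_l-M_l\|\le\varepsilon.\tag{2}$$
For $b\in\mathbb R^K$ we write $M(b)=\sum_lb_lM_l$, and likewise for other indexed matrices.

### 4.1 Covariance Removal

Let $K\ge3$. Choose an orthonormal basis $g_1,g_2$ of the plane
$$\{\hat M(a)e_0:\ \mathbf 1^\top a=0,\ \operatorname{supp}a\subseteq\{1,2,3\}\}.$$
For each basis vector $g=\hat M(a)e_0$, put $\hat D=\hat M(a)$ and solve
$$\min_{T\in\mathbb R^{(d+1)\times(d+1)}}\ \max_l\big\|T(\hat M_l-\hat M_1)e_0-(\hat M_l-\hat M_1)g\big\|+\varepsilon\|T\|,\tag{3}$$
$$\min_{b:\ \mathbf 1^\top b=1}\ \big\|\hat M(b)e_0-\hat Dg\big\|+\varepsilon\|b\|_1.\tag{4}$$
Set $E=\hat M(b)-T\hat D$. Its two terms contain approximately the same third moment of the means, so $E$ approximates $\bar\Sigma$ on $g^\perp$.

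Let $E_1,E_2$ be the matrices obtained from $g_1,g_2$. Define $\hat\Sigma$ as the symmetrized lower-right $d\times d$ block of
$$E_1(I-g_1g_1^\top)+E_2g_1g_1^\top.\tag{5}$$
Lemma 3 gives $\|\hat\Sigma-\Sigma\|\le C_0\varepsilon/\gamma$, where $C_0=C_0(\lambda,\Lambda)$.

### 4.2 Class Purification

Put $\hat H_l=\hat M_l-\operatorname{diag}(0,\hat\Sigma)$, $\xi=(1+C_0)\varepsilon/\gamma$ and $\rho=90\xi/\lambda^2$. Define
$$\mathcal F=\Big\{X\succeq0:\ X_{00}=1,\ \|X-\hat H(b)\|\le\xi\text{ for some }b\text{ with }\mathbf 1^\top b=1,\ \|b\|_1\le1/\gamma\Big\}.$$
For $Y\in\mathcal F$, let
$$\operatorname{Purify}(Y)\in\operatorname*{arg\,min}_{X\in\mathcal F}\ \operatorname{tr}\big((Y+\rho I)^{-1}X\big).$$
This objective favors the component that has the largest weight in $Y$.

**Algorithm 1 (PE).** If $K=2$, set $\hat G_k=\hat A_k-\hat A_{3-k}$ and go to step 5.

1. Compute $\hat\Sigma$ by (3)–(5).
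2. For each $k$, choose $Y_k\succeq0$ with $(Y_k)_{00}=1$ and $\|Y_k-\hat H_k\|\le\xi$. Let $X_k=\operatorname{Purify}(\operatorname{Purify}(Y_k))$.
3. Define $\hat v_k$ by $X_ke_0=(1,\hat v_k)$. Let $\hat G_k$ be the lower-right block of $X_k-\hat H_k$.
4. Let $\hat P_k$ minimize $\|\sum_jp_j\hat v_j-\hat m_k\|$ over probability vectors $p$.
5. Return a unit eigenvector $\hat u_k$ for the largest eigenvalue of $\hat G_k$.

The algorithm solves $O(K)$ semidefinite programs, each of size polynomial in $d$ and $K$.

### 4.3 Theoretical Analysis of PE

**Theorem 1 (PE Attains the Optimal Alignment-Score Difference).** Suppose that Assumptions 1 and 2 hold, and that Assumption 3 holds if $K\ge3$. There are $c_0,C>0$, depending only on $\lambda$ and $\Lambda$, such that (2) with $0<\varepsilon\le c_0\gamma^2$ implies the following.

(a) If $K\ge3$, then for every $k$,
$$\|\hat v_k-v_k\|+\|\hat P_k-P_k\|+\|\hat\Sigma-\Sigma\|\le C\varepsilon/\gamma .$$

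(b) For every $K\ge2$ and every $k$ with $\eta_k>0$, we have $\Delta_k^*-\Delta_k(\hat u_k)\le C\varepsilon/(\gamma\eta_k)$. If $\Delta_k^*>0$, then also
$$\Delta_k^*-\Delta_k(\hat u_k)\le\frac{C\varepsilon^2}{\gamma^2\eta_k^2\,\Delta_k^*}.$$

> **Remark 2.** With exact moments, every small $\varepsilon>0$ is admissible. Each limit point of $\hat u_k$ as $\varepsilon\to0$ therefore attains $\Delta_k^*$ exactly, and so does at least as well as both DE and FINE. The proof also shows that $\lambda_{\max}(\hat G_k)$ estimates $\Delta_k^*$ up to a factor depending only on $P$. It can thus rank fused and unimodal spaces for any $K$.

> **Remark 3.** Part (a) fails if Assumption 3 is dropped. For any five distinct means on the unit circle, the matrices $x_jx_j^\top$ form a basis of the same five-dimensional space, by trigonometric interpolation. If $P$ has positive entries, a small movement of these means along the circle can be absorbed into $P$ without changing any $M_l$.

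The next result turns this deterministic bound into a rate and shows that the rate is sharp.

**Theorem 2 (Optimal Sample Complexity).**

(a) In the model of Theorem 1, suppose that given $y=j$, every unit projection of $z-v_j$ has sub-Gaussian norm at most $\sigma$. Let $t>0$, and let each observed class supply at least $n\ge d+t$ independent examples. With probability at least $1-e^{-t}$, the empirical moments satisfy (2) with
$$\varepsilon=C(1+\sigma)^2\sqrt{(d+t)/n}.$$
Hence, once this $\varepsilon$ is at most $c_0\gamma^2$, all $k$ with $\eta_k,\Delta_k^*>0$ satisfy
$$\Delta_k^*-\Delta_k(\hat u_k)\le\frac{C(1+\sigma)^4}{\gamma^2\eta_k^2\Delta_k^*}\cdot\frac{d+t}{n}.$$

(b) Let $d\ge2K$, $P_{kk}=3/4$, and $P_{kj}=1/(4(K-1))$ for $j\ne k$. Let $z\mid y=j\sim\mathcal N(v_j,I)$ with orthonormal means. Every estimator $\hat u$ using $n$ examples per observed class has
$$\sup_{v_1,\dots,v_K}\mathbb E[\Delta_1^*-\Delta_1(\hat u)]\ge\tfrac1{64}\min\{1,d/n\}.$$
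This holds even if it is given $P$ and all true labels.

(c) In the model of (b), consider an estimator given $P$, the means $v_2,\dots,v_K$, and $nK$ unlabeled examples from the equal-weight mixture. Its worst-case expected shortfall is at least $c\min\{1,Kd/n\}$, for an absolute $c>0$.

(d) For $\gamma\le1/3$ and $\varepsilon\le\gamma^2$, there are two models satisfying Assumptions 1–3, with $K=3$, $\lambda=1/2$ and $\Lambda=2$, whose matrices $M_l$ differ by at most $\varepsilon$ while their means $v_1$ differ by $2\varepsilon/(5\gamma)$.

> **Remark 4.** By (a) and (b), unknown label noise changes the rate only by a factor independent of $n$, $d$ and $K$. By (c), learning the mixture first and matching labels afterward cannot achieve this rate. By (d), the order $\varepsilon/\gamma$ in Theorem 1(a) is optimal.

If the constants may depend on $P$, a clean majority is unnecessary.

**Proposition 2 (Clean Plurality).** Let $K\ge3$. Replace the majority condition by the following: $P$ is invertible, the rows of $P^{-1}$ have $\ell_1$ norm at most $1/\gamma$, and $P_{kk}>P_{kj}$ for all $j\ne k$. Then Theorem 1 holds with $c_0,C,C_0$ depending also on $P$ and $\gamma$.

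> **Remark 5.** For balanced classes, this covers symmetric noise at every rate below $1-1/K$.

### 4.4 Optimal Sample Filtering

The score difference is a proxy for selection quality. In the Gaussian model, Theorem 1(a) controls selection directly.

Let $\varphi_v$ be the density of $\mathcal N(v,\sigma^2I)$. For observed class $k$, put
$$q^+=P_{kk}\varphi_{v_k},\qquad q^-=\sum_{j\ne k}P_{kj}\varphi_{v_j}.$$
A selection rule $\psi:\mathbb R^d\to[0,1]$ retains clean mass $\mathrm{TP}(\psi)=\int\psi q^+$ and mislabeled mass $\mathrm{FP}(\psi)=\int\psi q^-$. Its recall is $\mathrm{TP}/P_{kk}$ and its precision is $\mathrm{TP}/(\mathrm{TP}+\mathrm{FP})$.

Define $\hat q^\pm$ from $\hat P$ and the $\hat v_j$. For a budget $\pi\ge0$, let $\hat\psi_\pi$ maximize $\int\psi\hat q^+$ subject to $\int\psi\hat q^-\le\pi$. By the Neyman–Pearson lemma, it can be taken to threshold $\hat q^+/\hat q^-$.

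**Theorem 3 (Optimality among All Selection Rules).** Suppose that $K\ge2$, Assumptions 1–3 hold, and $z\mid y=j\sim\mathcal N(v_j,\sigma^2I)$ with $\sigma>0$ known. Suppose (2) holds with $0<\varepsilon\le c_0\gamma^2$, and run steps 2–4 with $\hat\Sigma=\sigma^2I$. Then, with $\zeta=C(\lambda,\Lambda,\sigma)\varepsilon/\gamma$, for every $k$ and $\pi$,
$$\mathrm{FP}(\hat\psi_\pi)\le\pi+\zeta,\qquad \mathrm{TP}(\hat\psi_\pi)\ge\mathrm{TP}(\psi)-\zeta\quad\text{whenever }\mathrm{FP}(\psi)\le\pi-\zeta.$$

> **Remark 6.** The competitor $\psi$ may be any rule on this representation space, including those of FINE and REFINE.

## 5 Conclusion

Two moments of the noisy classes determine the optimal alignment direction, and PE estimates it at the clean-label rate uniformly in the number of classes. The guarantees require class-conditional noise, a common covariance, and known bounds on the conditioning parameters. We do not claim that the statistical dependence on $\gamma$ or $\eta_k$ is sharp, and we report no experiments. Instance-dependent noise and uniformity in $K$ under a clean plurality are left for future work.

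## Appendix A. Theoretical Analysis

Unless stated otherwise, $C$ depends only on $\lambda,\Lambda$ and may change between occurrences. The symbol $O(t)$ denotes a scalar, vector or matrix of norm at most $Ct$.

### A.1 Proof of Proposition 1

*Recall.* DE is suboptimal for two classes and can minimize the score difference for three.

*Proof.* (a) The matrix $v_1v_1^\top-v_2v_2^\top$ has rank at most two, trace zero and squared Frobenius norm $2\sin^2\theta$. Its largest eigenvalue is therefore $\sin\theta$.

(b) By symmetry, take $k=1$. We have $A_l=I/20+\operatorname{diag}(P_l)$, so $u_{1,\rm FINE}=e_1$ and $(\omega_{12},\omega_{13})=(0.1,0.9)$. Hence
$$A_1=\operatorname{diag}(0.65,0.45,0.05),\qquad B_1=\operatorname{diag}(0.41,0.11,0.63).$$
For $\epsilon_0<0.565$,
$$\frac{0.45}{0.11+\epsilon_0}>\frac{0.65}{0.41+\epsilon_0}>\frac{0.05}{0.63+\epsilon_0}.$$
Thus $u_{1,\rm DE}=\pm e_2$. The claim follows from $G_1=\operatorname{diag}(1,-1,0)$. ∎

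### A.2 Proof of Theorem 1

*Recall.* Moment error $\varepsilon\le c_0\gamma^2$ gives parameter error $O(\varepsilon/\gamma)$ and a shortfall quadratic in this error.

We begin with consequences of the assumptions.

**Lemma 1.** Under Assumption 3, every $c\in\mathbb R^K$ satisfies
$$\frac\lambda3\|c\|\le\Big\|\sum_jc_jx_j\Big\|\le3\Lambda\big(\|c\|+|\mathbf 1^\top c|\big),\tag{6}$$
$$\Big\|\sum_jc_jx_jx_j^\top\Big\|\le\frac{16\Lambda}\lambda\Big\|\sum_jc_jx_j\Big\|.\tag{7}$$
There are vectors $f_k$ with $f_k^\top x_j=\mathbb 1\{j=k\}$ and $\|f_k\|\le3/\lambda$. For each unit vector $g$, there is a matrix $T_g$ with $\|T_g\|\le16\Lambda/\lambda$ and $T_gx_j=(g^\top x_j)x_j$ for all $j$.

*Proof.* Write $\sum_jc_jx_j=(s,w)$. Assumption 3, applied to $c-se_1$, gives
$$\|c\|\le|s|+\frac{\|w\|+|s|}\lambda,\qquad \|w\|\le|s|+\Lambda(\|c\|+|s|).$$
These imply (6).

For a unit vector $g$, the vector $(c_j\,g^\top x_j)_j$ has norm at most $\sqrt2\|c\|$ and coordinate sum $g^\top(s,w)$. Using both sides of (6),
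$$\Big\|\sum_jc_j(g^\top x_j)x_j\Big\|\le3\Lambda\Big(\frac{3\sqrt2}\lambda+1\Big)\|(s,w)\|.$$
This proves (7). It also bounds $T_g$, which we set to zero on the orthogonal complement of the $x_j$. Finally, take the $f_k$ to be the rows of the pseudoinverse of $[x_1,\dots,x_K]$. ∎

**Lemma 2.** If $a$ is supported on $S\subseteq[K]$ and $\mu=P^\top a$, then $\mathbf 1^\top\mu=\mathbf 1^\top a$ and
$$\|\mu_S\|_1\ge\|\mu_{S^c}\|_1+\gamma\|a\|_1.$$
In particular, $P$ is invertible, and each row of $P^{-1}$ has sum one and $\ell_1$ norm at most $1/\gamma$.

*Proof.* The sums agree because $P\mathbf 1=\mathbf 1$. By the triangle inequality,
$$\|\mu_S\|_1-\|\mu_{S^c}\|_1\ge\sum_{l\in S}|a_l|\Big(P_{ll}-\sum_{j\ne l}P_{lj}\Big)\ge\gamma\|a\|_1.$$
For the last statement, take $S=[K]$. ∎

**Lemma 3 (Covariance Removal).** If $K\ge3$ and $0<\varepsilon\le\lambda\gamma/7$, then $\hat\Sigma$ is well defined and $\|\hat\Sigma-\Sigma\|\le C_0\varepsilon/\gamma$.

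*Proof.* **The directions.** Let $a$ have sum zero and support in $S=\{1,2,3\}$. Put $\mu=P^\top a$ and $D=M(a)=\sum_j\mu_jx_jx_j^\top$. Lemma 2 and Assumption 3 give
$$\gamma\|a\|_1\le\|\mu\|_1\le2\|\mu_S\|_1\le2\sqrt3\|\mu\|\le\frac{2\sqrt3}\lambda\|De_0\|.\tag{8}$$
Therefore $\|(\hat M(a)-D)e_0\|\le\varepsilon\|a\|_1\le\frac12\|De_0\|$. So $a\mapsto\hat M(a)e_0$ is injective on these vectors, and its image is a plane.

If $g=\hat M(a)e_0$ is a unit vector, then $\|De_0\|\le2$. Consequently,
$$\|\mu\|_1=O(1),\qquad \hat D=D+O(\varepsilon/\gamma),\qquad De_0=g+O(\varepsilon/\gamma).\tag{9}$$
Define $\nu_j=\mu_j\,g^\top x_j$ and $N=\sum_j\nu_jx_jx_j^\top=T_gD$.

**Program (3).** Since $\bar\Sigma$ cancels in differences, $T_g(M_l-M_1)e_0=(M_l-M_1)g$. The objective at $T_g$ is thus $O(\varepsilon)$, so the minimizer $T$ has norm $O(1)$ and residual $O(\varepsilon)$.

Put $t=(T-T_g)M_1e_0=O(1)$. Then $(T-T_g)M_le_0=t+O(\varepsilon)$ for every $l$. Because $x_j=\sum_l(P^{-1})_{jl}M_le_0$, Lemma 2 yields
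$$(T-T_g)x_j=t+O(\varepsilon/\gamma)\qquad\text{for every }j.$$
Multiply by $\mu_jx_j^\top$, sum over $j$, and use (9). This gives
$$T\hat D=N+tg^\top+O(\varepsilon/\gamma).\tag{10}$$

**Program (4).** We have $\|\nu\|_1=O(1)$ and $\mathbf 1^\top\nu=g^\top De_0=1+O(\varepsilon/\gamma)$. Define $b'$ by
$$P^\top b'=\nu+(1-\mathbf 1^\top\nu)e_1.$$
Then $\mathbf 1^\top b'=1$, $\|b'\|_1=O(1/\gamma)$ and $M(b')e_0=Dg+O(\varepsilon/\gamma)$. So the objective at $b'$ is $O(\varepsilon/\gamma)$.

The minimizer $b$ therefore has $\|b\|_1=O(1/\gamma)$ and
$$\sum_j(P^\top b-\nu)_jx_j=M(b)e_0-Dg=O(\varepsilon/\gamma).$$
By (7) and $\mathbf 1^\top b=1$,
$$\hat M(b)=\bar\Sigma+N+O(\varepsilon/\gamma).\tag{11}$$

Subtracting (10) from (11) gives $E=\bar\Sigma-tg^\top+O(\varepsilon/\gamma)$. Since $g_1\perp g_2$, both rank-one terms vanish in (5). That matrix is therefore $\bar\Sigma+O(\varepsilon/\gamma)$. ∎

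For each $b$ allowed in the definition of $\mathcal F$, we now have
$$\|\hat H(b)-H(b)\|\le\varepsilon\|b\|_1+\|\hat\Sigma-\Sigma\|\le\xi.$$
Taking $b$ to be the $k$th row of $P^{-1}$ shows that $x_kx_k^\top\in\mathcal F$. Conversely, every $X\in\mathcal F$ satisfies
$$\Big\|X-\sum_j\mu_jx_jx_j^\top\Big\|\le2\xi\quad\text{for some }\mu\text{ with }\mathbf 1^\top\mu=1,\ \|\mu\|_1\le1/\gamma.\tag{12}$$

The next lemma treats all classes other than $k$ as one block. This is why its bound does not involve $K$.

**Lemma 4 (Purification).** Suppose that $\rho\le1$, $Y\in\mathcal F$ and $p=f_k^\top Yf_k>1/2$. Then $X=\operatorname{Purify}(Y)$ satisfies
$$\|X-x_kx_k^\top\|\le\frac{C\xi\|Y\|}{2p-1}.$$

*Proof.* Write $x=x_k$, $f=f_k$, $Q=I-fx^\top$ and $h=Qe_0$. The matrix $Q$ projects onto $x^\perp$, with $Qf=0$ and $\|Q\|\le5.25/\lambda$.

**Block structure.** For $W\in\mathcal F$, (12) shows that $Wf$ is within $6\xi/\lambda$ of a multiple of $x$. Since $Q^\top x=0$, we get $\|Q^\top Wf\|\le31.5\,\xi/\lambda^2$. Expanding $W=(xf^\top+Q^\top)W(fx^\top+Q)$ and using $\|x\|\le\sqrt2$ gives
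$$\big\|W-(f^\top Wf)xx^\top-Q^\top WQ\big\|\le\rho.\tag{13}$$
Taking the $(0,0)$ entry,
$$|1-f^\top Wf-h^\top Wh|\le\rho.\tag{14}$$
In particular, $p$ and $\alpha=f^\top Xf$ both lie in $[0,2]$.

**Upper bound on the objective.** Let $Z=Y+\rho I$. By (13),
$$pxx^\top\preceq Z\preceq pxx^\top+Q^\top YQ+2\rho I.$$
The left inequality gives $x^\top Z^{-1}x\le1/p$. Since $xx^\top$ is feasible, $\operatorname{tr}(Z^{-1}X)\le1/p$.

**Lower bound on the objective.** Fix a nonzero $w\perp x$. Put $\rho'=4\rho\|f\|^2$ and $R(w)=w^\top Yw+4\rho\|w\|^2$. For $q=sf+tw$, the right inequality gives
$$q^\top Zq\le s^2(p+\rho')+t^2R(w).$$
Every vector $r$ satisfies $r^\top Z^{-1}r\ge2r^\top q-q^\top Zq$. Optimizing over $s$ and $t$,
$$r^\top Z^{-1}r\ge\frac{(r^\top f)^2}{p+\rho'}+\frac{(r^\top w)^2}{R(w)}.$$
Sum this over a decomposition $X=\sum_ir_ir_i^\top$ and compare with the upper bound. We obtain
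$$w^\top Xw\le\beta R(w)\quad\text{for all }w\perp x,\qquad\text{where }\beta=\frac1p-\frac\alpha{p+\rho'}\in[0,2].\tag{15}$$

**Using the majority.** The definition of $\beta$ gives $p\beta\le1-\alpha+4\rho'$. Apply (14) to both $X$ and $Y$, and (15) to $h$:
$$1-\alpha\le h^\top Xh+\rho\le\beta(1-p)+C\rho.$$
Hence $(2p-1)\beta\le C\rho$.

Since $\|Y\|\ge1$, (15) gives $\|Q^\top XQ\|\le C\beta\|Y\|$. By (14), $|1-\alpha|\le\|Q^\top XQ\|+\rho$. Substituting these bounds into (13) proves the lemma. ∎

*Proof of Theorem 1.* **(a)** The matrix $H_k$ meets the requirements on $Y_k$, so $Y_k$ exists. Any choice lies in $\mathcal F$ and is within $2\xi$ of $H_k$. Moreover, $f_k^\top H_kf_k=P_{kk}$ and $\xi\le(1+C_0)c_0\gamma$. For small $c_0$ we therefore have
$$\rho\le1,\qquad\|Y_k\|\le3,\qquad2f_k^\top Y_kf_k-1\ge\gamma/2.$$

By Lemma 4, the first output $Y'=\operatorname{Purify}(Y_k)$ is within $C\xi/\gamma\le C(1+C_0)c_0$ of $x_kx_k^\top$. Decreasing $c_0$ ensures $f_k^\top Y'f_k\ge3/4$ and $\|Y'\|\le3$. A second application of Lemma 4 gives
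$$X_k=x_kx_k^\top+O(\varepsilon/\gamma).\tag{16}$$

Thus $\delta:=\max_j\|\hat v_j-v_j\|=O(\varepsilon/\gamma)$. In step 4, the residual at $P_k$ is at most $\delta+\varepsilon$. Since $\hat P_k$ is a probability vector,
$$\Big\|\sum_j(\hat P_{kj}-P_{kj})v_j\Big\|\le2(\delta+\varepsilon).$$
Assumption 3 now bounds $\|\hat P_k-P_k\|$. Lemma 3 bounds $\|\hat\Sigma-\Sigma\|$.

**(b)** We write $\hat G_k=aG_k+F$ with a scalar $a>0$.

- For $K\ge3$, the lower-right block of $x_kx_k^\top-H_k$ is $\eta_kG_k$. By (16), we may take $a=\eta_k$ and $F=O(\varepsilon/\gamma)$.
- For $K=2$, we have $A_k-A_{3-k}=(P_{11}+P_{22}-1)G_k$. So $a\ge\gamma$ and $\|F\|\le2\varepsilon$.

In both cases, $\|F\|/a\le C\varepsilon/(\gamma\eta_k)$.

Let $u$ be an optimal direction, $\phi$ its angle with $\hat u_k$, and $r=\Delta_k^*-\Delta_k(\hat u_k)$. The matrix $\hat u_k\hat u_k^\top-uu^\top$ has nuclear norm $2\sin\phi$. Since $\hat u_k$ maximizes the quadratic form of $\hat G_k$,
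$$ar\le\hat u_k^\top F\hat u_k-u^\top Fu\le2\|F\|\sin\phi.$$
This is the first bound.

The matrix $G_k$ has at most one positive eigenvalue. If $\Delta_k^*>0$, it follows that $r\ge\Delta_k^*\sin^2\phi$. Hence $r\le4\|F\|^2/(a^2\Delta_k^*)$. ∎

### A.3 Proof of Theorem 2

*Recall.* The rate $d/n$ is attained and optimal, label-free estimation loses a factor $K$, and the stability order $\varepsilon/\gamma$ is sharp.

*Proof.* **(a)** Within an observed class, the centered square of any unit projection of $(1,z)$ has sub-exponential norm at most $L=C(1+\sigma)^2$. By Bernstein's inequality [15, Section 2.8], an average of at least $n$ independent copies exceeds $s$ in absolute value with probability at most
$$2\exp\big(-cn\min\{s^2/L^2,\ s/L\}\big).$$
The unit sphere has a $1/4$-net with at most $9^{d+1}$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. A union bound over the net and the $K\le d+1$ classes gives (2). Now apply Theorem 1.

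**(b)** Let $m=d-K\ge d/2$ and $v_j=e_j$ for $j\ge2$. For $s\in\{\pm1\}^m$ and $r^2\le1/2$, set
$$v_1=\sqrt{1-r^2}\,e_1+\frac r{\sqrt m}\sum_{i=1}^ms_ie_{K+i}.$$
Then $\Delta_1^*=1$, and every unit vector $u$ satisfies
$$1-\Delta_1(u)\ge\tfrac12\|uu^\top-v_1v_1^\top\|_F^2\ge\frac{r^2}{2m}\,\#\{i:\operatorname{sign}(u_1u_{K+i})\ne s_i\}.$$

We use Assouad's argument. Suppose that the data laws for any two sign vectors differing in one coordinate have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $s$, each sign is then estimated wrongly with probability at least $1/4$. The expected shortfall is therefore at least $r^2/8$.

Flipping one sign moves $v_1$ by $2r/\sqrt m$. With true labels revealed, the divergence is $n\sum_lP_{l1}\cdot2r^2/m=2nr^2/m$. Taking $r^2=\min\{1/2,\,m/(4n)\}$ proves the claim.

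**(c)** Use the same family, with $\sigma=1$, and put $\bar v=K^{-1}\sum_jv_j$. By Jensen's inequality, the mixture density is at least $e^{-1/2}\varphi_{\bar v}$.

For a neighboring mean $v_1'$, put $a=v_1-\bar v$ and $b=v_1'-\bar v$. Both have norm at most 2. The $\chi^2$ divergence between the two mixtures is at most
$$\frac{e^{1/2}}{K^2}\Big(e^{\|a\|^2}+e^{\|b\|^2}-2e^{a^\top b}\Big)=\frac{e^{1/2}}{K^2}\sum_{i\ge1}\frac{\|a^{\otimes i}-b^{\otimes i}\|^2}{i!}\le\frac{Cr^2}{mK^2}.$$
Here we used $\|a^{\otimes i}-b^{\otimes i}\|\le i2^{i-1}\|a-b\|$.

The Kullback–Leibler divergence for $nK$ examples is thus at most $Cnr^2/(mK)$. Take $r^2=\min\{1/2,\,mK/(2Cn)\}$ and argue as in (b).

**(d)** For $s\in[0,\gamma]$, take $\Sigma=I$ and
$$v_1=\tfrac{s+1}2e_1,\qquad v_2=\tfrac{s-1}2e_1,\qquad v_3=e_2.$$
Let
$$P_{11}=\tfrac{1+2\gamma-s}2=1-P_{12},\qquad P_{22}=\tfrac{1+2\gamma+s}2=1-P_{21},\qquad P_{33}=1.$$
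For $\mathbf 1^\top c=0$ we have $\sum_jc_jv_j=((c_1-c_2-sc_3)/2,\ c_3)$ and $\|c\|^2=((c_1-c_2)^2+3c_3^2)/2$. This gives Assumption 3 with the stated constants.

The observed means are $\gamma e_1$, $-\gamma e_1$ and $e_2$ for every $s$. Relative to $s=0$, only the $(1,1)$ entries of $M_1$ and $M_2$ change. They change by $(\pm4\gamma s-s^2)/4$, which is at most $5\gamma s/4$ in absolute value. Compare $s=0$ with $s=4\varepsilon/(5\gamma)$. ∎

### A.4 Proof of Proposition 2

*Recall.* An invertible $P$ with a clean plurality in every row suffices.

*Proof.* Constants may now depend on $P$ and $\gamma$. The majority condition was used in three places.

First, it bounded $P^{-1}$, which is now a hypothesis. Second, it gave $\|\mu\|_1\le2\sqrt3\|\mu\|$ in (8). We replace this by $\|\mu\|_1\le\sqrt K\|\mu\|$ and decrease $c_0$.

Third, it was used in the first purification. Let $Z=Y_k+\rho I$, so that $H_k\preceq Z\preceq H_k+2\rho I$. Let $X=\operatorname{Purify}(Y_k)$ and $\alpha_j=f_j^\top Xf_j\ge0$. By (12), $\sum_j\alpha_j=1+O(\xi)$ and $\|X\|=O(1)$.

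For $q=\sum_js_jf_j$ we have $q^\top Zq\le\sum_js_j^2(P_{kj}+C\xi)$. The variational argument of Lemma 4 then gives
$$\sum_j\frac{\alpha_j}{P_{kj}+C\xi}\le\operatorname{tr}(Z^{-1}X)\le x_k^\top Z^{-1}x_k\le\frac1{P_{kk}}.$$
Since $P_{kk}>\max_{j\ne k}P_{kj}$, this forces $\sum_{j\ne k}\alpha_j=O(\xi)$. For small $c_0$ we get $\alpha_k\ge3/4$. Lemma 4 applies to the second purification and yields (16). The rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3

*Recall.* The plug-in threshold rule is within $\zeta$ of every competing rule.

*Proof.* In the proof of Theorem 1(a), the condition $K\ge3$ was needed only to estimate $\Sigma$. So here, for every $K\ge2$, both $\delta=\max_j\|\hat v_j-v_j\|$ and $c=\hat P_k-P_k$ are $O(\varepsilon/\gamma)$.

Pinsker's inequality gives $\|\varphi_{\hat v_j}-\varphi_{v_j}\|_{L^1}\le\delta/\sigma$. Therefore
$$\|\hat q^+-q^+\|_{L^1}\le\frac\delta\sigma+\|c\|,\qquad \|\hat q^++\hat q^--q^+-q^-\|_{L^1}\le\frac\delta\sigma+\Big\|\sum_jc_j\varphi_{v_j}\Big\|_{L^1}.$$

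We bound the last term without a factor depending on $K$. By Cauchy–Schwarz,
$$\Big\|\sum_jc_j\varphi_{v_j}\Big\|_{L^1}^2\le\int\frac{(\sum_jc_j\varphi_{v_j})^2}{\varphi_0}=\sum_{i,j}c_ic_j\,e^{v_i^\top v_j/\sigma^2}.$$
By (6), the Gram matrix $(v_i^\top v_j/\sigma^2)_{ij}$ is at most $L(I+\mathbf 1\mathbf 1^\top)$ in the semidefinite order, where $L=18\Lambda^2/\sigma^2$. By the Schur product theorem, entrywise powers preserve this order between positive semidefinite matrices. Hence so does the entrywise exponential. Since $\mathbf 1^\top c=0$, the sum above is at most $(e^{2L}-e^L)\|c\|^2$.

Thus $\|\hat q^\pm-q^\pm\|_{L^1}\le\zeta/2$ for a suitable constant in $\zeta$. The bound on $\mathrm{FP}(\hat\psi_\pi)$ follows. If $\mathrm{FP}(\psi)\le\pi-\zeta$, then $\psi$ is feasible for the estimated problem, and
$$\mathrm{TP}(\hat\psi_\pi)\ge\int\hat\psi_\pi\hat q^+-\frac\zeta2\ge\int\psi\hat q^+-\frac\zeta2\ge\mathrm{TP}(\psi)-\zeta.\qquad∎$$
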